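# Graphon Mean-Field Logit Dynamic at Small Noise: Unavoidable Overshoot, Universal Profile, and Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the small-noise limit $\eta\to\infty$ of the graphon mean-field logit dynamic for a fishery with two cost zones whose Nash fishing pressures are attainable. Up to a normalization, the graphon is a convolution kernel whose Fourier transform is nonnegative and non-increasing in the frequency. The pressure converges to the Nash profile in mean square. If the kernel has a Hölder continuous derivative, however, the pressure leaves the range of that profile by a fixed amount for arbitrarily large $\eta$. Lipschitz regularity does not force this: the exponential kernel gives no overshoot when $1/2$ lies between the two Nash pressures. For every smooth kernel, along a set of $\eta$ of logarithmic density one, the rescaled pressure near the zone boundary converges to a profile that does not depend on the kernel. This profile oscillates infinitely often, and its relative overshoot tends to the Wilbraham–Gibbs constant, about 8.9%, for small cost jumps. For the Gaussian kernel there is no exceptional set, and the mean-square error is asymptotic to $\ln\ln\eta/\ln\eta$ times a constant independent of the kernel width.

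## 1. Introduction

### 1.1 Background

Logit choice replaces a best response by a softmax with parameter $\eta$. Its equilibria are commonly used to approximate Nash equilibria as $\eta\to\infty$ [2,3].

Yoshioka [1] introduced the graphon mean-field logit dynamic (G-MFLD), in which heterogeneous agents optimize logit-type revisions and interact through a graphon. He proved well-posedness for large discount rates, and applied the model to a river with a cheap downstream zone and an expensive, protected upstream zone. Without a graphon, the fishing pressure computed for a companion model, the discounted logit dynamic, came close to the Nash profile. With a Gaussian graphon, it overshot that profile and was sometimes non-monotone. These computations leave open whether the overshoot disappears with the noise, and whether another graphon would prevent it.

Later work gives sharp uniqueness conditions for finite affine logit systems [4] and numerical comparisons with Nash equilibria in a related nonexchangeable model [5]. To our knowledge, neither the rate nor the shape of the small-noise limit has been determined for the G-MFLD.

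The closest mathematical results belong to approximation theory. The Gibbs phenomenon [6] is known for splines [7], best $L^1$ approximation [8], and radial basis interpolation [9]. Logarithmic approximation errors for analytic kernels were found by Smale and Zhou [10]. Our problem is nonlinear and posed on a bounded interval, and most of our results concern kernels with no explicit eigenfunctions.

### 1.2 Aim and contribution

This study determines how well the G-MFLD can approximate the Nash profile. We assume a two-level cost with attainable Nash pressures (**Assumption 1**) and a convolution graphon with a monotone spectrum (**Assumption 2**). Our contributions are as follows.

- Every $C^{1,\nu}$ kernel with $\nu>0$ produces an overshoot that does not tend to zero. A Lipschitz kernel can avoid overshoot entirely when $1/2$ lies between the Nash pressures (**Proposition 2**).
- All smooth kernels produce the same nonlinear Gibbs profile along a set of $\eta$ of logarithmic density one (**Propositions 3–4**).
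- For the Gaussian graphon of [1], we obtain the full limit and the exact asymptotic error (**Proposition 5**).

The main tool is a blow-up argument. Averaging over affine contractions of the river shows that the rescaled resolvent of the graphon converges strongly, along subsequences, to a monotone Fourier multiplier. We also borrow the monotonicity principle of Lasry and Lions [11], the choice of scales by Pólya peaks [12], and the oscillation of functions with a spectral gap [13].

**Section 2** describes the logit response and the utility. **Section 3** states the results, **Section 4** applies them to the river of [1], and **Section 5** concludes. The **Appendix** contains the proofs.

## 2. Logit dynamic

### 2.1 Logit function

Actions are fishing pressures $x\in[0,1]$, and types are positions $y\in I=[0,1]$. The discount rate $\delta>0$ is a fixed constant. The initial distribution of actions is uniform, as in the application in [1]. We set

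$$a(h)=\frac{1}{1+\delta}\left(\frac{\delta}{2}+\frac{\int_0^1xe^{hx}\,dx}{\int_0^1e^{hx}\,dx}\right),\qquad h\in\mathbb R. \tag{1}$$

This is the mean action when the initial distribution and the logit density proportional to $e^{hx}$ are mixed with weights $\delta:1$. The function $a$ is smooth, $a'$ is positive and bounded, and $a(0)=1/2$. Its range is the interval of *attainable* pressures,

$$\mathcal A=\left(\frac{\delta}{2(1+\delta)},\ \frac{2+\delta}{2(1+\delta)}\right).$$

### 2.2 Utility

The local utility at $w\in I$ is $x\{A(\alpha(w))-c(w)\}$, where $\alpha(w)$ is the mean pressure, $A$ is the gain, and $c$ is the cost.

***Assumption 1***

*The function $A$ is $C^2$ with $A'<0$ on $\overline{\mathcal A}$. The cost is $c=A(\alpha^*)$, where $\alpha^*=\alpha_0$ on $[0,y_0]$ and $\alpha^*=\alpha_1$ on $(y_0,1]$. Here, $0<y_0<1$, and $\alpha_1<\alpha_0$ both belong to $\mathcal A$.*

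The profile $\alpha^*$ makes every agent indifferent among all actions, whatever the graphon. We call it the Nash profile. We write

$$\varphi=-A\circ a,\qquad h^*=a^{-1}(\alpha^*),\qquad h_i=a^{-1}(\alpha_i),\qquad J=h_1-h_0<0.$$

The derivative $\varphi'$ is positive and bounded. Below, $K$ denotes positive constants independent of $\eta$.

## 3. Graphon mean-field logit dynamic

### 3.1 Graphon

***Assumption 2***

*The graphon is $W(w,y)=C(y)k(y-w)$, where $C>0$ is Lipschitz continuous and*

$$0\le k(y)=\frac1{2\pi}\int_{\mathbb R}\hat k(\xi)e^{i\xi y}\,d\xi .$$

*The function $\hat k\not\equiv0$ is nonnegative, even, integrable, and non-increasing on $(0,\infty)$.*

Examples are the Gaussian, exponential, Matérn, and Cauchy kernels. A constant $C$ gives a symmetric graphon, and $C(y)=1/\int_Ik(y-w)\,dw$ gives unit row sums. We rescale $k$ so that $C(y_0)=1$.

### 3.2 HJB system

The utility is $U(x,y)=x\int_IW(w,y)\{A(\alpha(w))-c(w)\}\,dw$. The Hamilton–Jacobi–Bellman (HJB) system of [1, Eqs. (20)–(22)] reads

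$$\delta\Phi(x,y)=\delta U(x,y)+\frac1\eta\ln\int_0^1e^{\eta\{\Phi(z,y)-\Phi(x,y)\}}dz, \tag{2}$$

$$\alpha(y)=\frac1{1+\delta}\left(\frac\delta2+\frac{\int_0^1xe^{\eta\Phi(x,y)}dx}{\int_0^1e^{\eta\Phi(x,y)}dx}\right). \tag{3}$$

Set $\beta=\eta\delta/(1+\delta)$. By (2), $\eta\Phi-\beta U$ does not depend on $x$. Writing $\beta U=xh(y)$, we obtain

$$\alpha=a(h),\qquad h=-\beta C\,G\big[\varphi(h)-\varphi(h^*)\big],\qquad Gf(y)=\int_Ik(y-w)f(w)\,dw. \tag{4}$$

Conversely, a solution to (4) solves (2)–(3) with $\eta\Phi=xh+\delta^{-1}\ln\int_0^1e^{zh}dz$.

Without a graphon, (4) becomes $h=-\beta\{\varphi(h)-\varphi(h^*)\}$. Then $h$ lies between $0$ and $h^*$, and $\alpha-\alpha^*=O(1/\eta)$ uniformly.

### 3.3 Mathematical analysis

#### 3.3.1 Well-posedness

Let $\chi$ be the indicator of $(y_0,1]$. We define the *resolution length*

$$r=r_\eta=\pi\big\langle\chi,(1+\beta G)^{-1}\chi\big\rangle_{L^2(I)}. \tag{5}$$

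***Proposition 1***

*Under **Assumptions 1–2**, the system (2)–(3) has a unique bounded measurable solution for every $\eta>0$. Its pressure $\alpha_\eta$ is continuous, and*

$$\|\alpha_\eta-\alpha^*\|_{L^2(I)}^2\le Kr_\eta\to0\quad\text{as }\eta\to\infty.$$

#### 3.3.2 Overshoot

A continuous pressure cannot converge uniformly to a step, but it could stay between the two levels of the step. We measure its failure to do so by

$$\mathrm{Ov}(\eta)=\max_{y\in I}\operatorname{dist}\big(\alpha_\eta(y),[\alpha_1,\alpha_0]\big).$$

***Proposition 2***

*Assume **Assumptions 1–2**.*

*(a) If $k\in C^{1,\nu}$ for some $\nu\in(0,1]$, then $\limsup_{\eta\to\infty}\mathrm{Ov}(\eta)>0$.*

*(b) Let $k(y)$ be proportional to $e^{-|y|/\theta}$, let $C$ be constant or give unit row sums, and let $\alpha_1\le1/2\le\alpha_0$. Then $\mathrm{Ov}(\eta)=0$ for every $\eta>0$.*

#### 3.3.3 Universal profile

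Let $H^*(t)=h_0$ for $t\le0$ and $H^*(t)=h_1$ for $t>0$. The next proposition defines the limit profile without reference to any graphon.

***Proposition 3***

*Under **Assumption 1**, there is a unique continuous function $H:\mathbb R\to\mathbb R$ such that*

$$H-H^*\in L^2(\mathbb R),\qquad \operatorname{supp}\hat H\subset[-1,1],\qquad \hat V=0\ \text{ a.e. on }(-1,1), \tag{6}$$

*where $V=\varphi(H)-\varphi(H^*)$. The function $H-H^*$ changes sign infinitely often on each half-line. In particular,*

$$\sup a(H)>\alpha_0,\qquad \inf a(H)<\alpha_1.$$

*For fixed $\alpha_0$, as $\alpha_1\uparrow\alpha_0$, we have*

$$\frac{\sup a(H)-\alpha_0}{\alpha_0-\alpha_1}\to\frac1\pi\int_0^\pi\frac{\sin t}{t}\,dt-\frac12=0.0894\ldots \tag{7}$$

We set $\Lambda=\|a(H)-a(H^*)\|^2_{L^2(\mathbb R)}\in(0,\infty)$. A set $E$ has logarithmic density one if $\int_{E\cap[1,B]}d\eta/\eta\sim\ln B$ as $B\to\infty$.

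***Proposition 4***

*Assume **Assumptions 1–2** and $k\in C^\infty$. Then $r_\eta=\eta^{-o(1)}$. There is a set $E$ of logarithmic density one such that, as $\eta\to\infty$ in $E$,*

$$\frac1{r_\eta}\int_I\left|\alpha_\eta(y)-a\!\left(H\!\left(\frac{y-y_0}{r_\eta}\right)\right)\right|^2dy\to0. \tag{8}$$

*Consequently, along $E$,*

$$\liminf\,\max_I\alpha_\eta\ge\sup a(H)>\alpha_0,\qquad \|\alpha_\eta-\alpha^*\|_{L^2(I)}^2\sim\Lambda r_\eta, \tag{9}$$

*and the number of sign changes of $\alpha_\eta-\alpha^*$ in each zone tends to infinity.*

#### 3.3.4 Gaussian case

***Proposition 5***

*Assume **Assumptions 1–2**, with $k(y)$ proportional to $e^{-y^2/(2\theta^2)}$ for a fixed $\theta>0$. Then **Proposition 4** holds with $E=(0,\infty)$, and*

$$r_\eta\sim\sqrt{y_0(1-y_0)}\,\frac{\ln\ln\eta}{\ln\eta},\qquad \|\alpha_\eta-\alpha^*\|^2_{L^2(I)}\sim\Lambda\sqrt{y_0(1-y_0)}\,\frac{\ln\ln\eta}{\ln\eta}. \tag{10}$$

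***Remark 1*** The convergence (8) also holds for the smooth cost $c_0+\frac12(c_1-c_0)\{1+\tanh\rho(y-y_0)\}$ of [1], with $c_i=A(\alpha_i)$, provided that $\rho r_\eta\to\infty$. This is checked at the end of **Proof of Proposition 4**. For fixed $\rho$, we make no claim that the overshoot persists.

## 4. Application

The river of [1] has $A(\alpha)=\alpha^{-1/2}$, $y_0=1/2$, and costs $\sqrt2$ and $\sqrt{10}$. Hence $\alpha_0=1/2$ and $\alpha_1=1/10$. With a sharp zone boundary, **Assumption 1** holds for $\delta<1/4$, which includes the value $\delta=0.005$ used there.

For a Gaussian graphon of any fixed width and all large $\eta$, the pressure just below the protected zone exceeds its Nash level by a fixed amount. The mean-square error is asymptotic to $\Lambda\ln\ln\eta/(2\ln\eta)$, compared with $O(\eta^{-2})$ without a graphon. An exponential graphon removes the overshoot for every $\eta$. A predicted concentration of anglers near the boundary can therefore be caused by the choice of kernel alone.

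In the constant-discount computations of [1], non-monotone profiles appeared for the discounted logit dynamic [1, Eq. (30)] but not for the G-MFLD. The difference was tentatively attributed to the control origin of the latter. In fact, the discounted logit dynamic is exactly (4) with $\beta$ replaced by $\eta$. At $(\delta,\eta)=(0.005,200)$, the two computations thus solve the same equation with $\beta=200$ and $\beta\approx0.995$, respectively. By **Proposition 5**, the G-MFLD with a sharp boundary is also non-monotone for all large $\eta$. Since (10) is logarithmic, we do not expect it to be numerically accurate at $\eta=200$.

## 5. Conclusion

Under **Assumptions 1–2**, reducing the noise cannot remove the overshoot of a $C^{1,\nu}$ graphon. For smooth graphons, the limit profile is universal along a set of logarithmic density one, and the Gaussian graphon approaches it at an exactly determined logarithmic scale.

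We have not decided the borderline case $k\in C^1$. Moreover, (9) gives only a lower bound for the global maximum of the pressure, because (8) does not exclude narrower peaks. Graphons with non-monotone spectra are not covered.

## Appendix

### A.1 Linear estimates

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The operator $G$ is compact and nonnegative. It is injective because $\hat k>0$ near $0$ and functions in $L^2(I)$ have entire Fourier transforms. Hence $r\to0$ as $\beta\to\infty$.

Let $\mathcal H$ consist of the restrictions to $I$ of functions with $\frac1{2\pi}\int|\hat g|^2/\hat k<\infty$, with the quotient norm. This is the reproducing kernel Hilbert space of $k$ on $I$ [14]. Thus $\mathcal H\subset C(I)$ and $\langle Gv,g\rangle_{\mathcal H}=\langle v,g\rangle$. With $R=(1+\beta G)^{-1}$, define

$$N(f)^2=\langle f,Rf\rangle=\min_{g\in\mathcal H}\left\{\|f-g\|^2+\beta^{-1}\|g\|_{\mathcal H}^2\right\}. \tag{11}$$

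The minimizer is $(1-R)f=\beta GRf$. At the minimizer, the two terms equal $\|Rf\|^2$ and $\langle f,R(1-R)f\rangle$. Thus $N$ is a norm, and $\|Rf\|\le N(f)\le\|f\|$. Differentiating (5) gives

$$\tau:=-\frac{d\ln r}{d\ln\beta}=\frac{\langle\chi,R(1-R)\chi\rangle}{N(\chi)^2}=1-\frac{\|R\chi\|^2}{N(\chi)^2}\in[0,1]. \tag{12}$$

***Lemma A1***

*(a) Suppose $0<\lambda\le1$ and $y\mapsto\lambda y+b$ maps $I$ into $I$. Then $f\mapsto f(\lambda\,\cdot+b)$ has norm at most $\lambda^{-1/2}$ for each of $\|\cdot\|$, $\|\cdot\|_{\mathcal H}$, and $N$.*

*(b) The indicator $\chi_b$ of $(b,1]$ satisfies $N(\chi_b)^2\le Kr$, uniformly in $b\in I$.*

*(c) Suppose $\hat k(\xi)\le K|\xi|^{-2s}$ with $s>1/2$. Then $r\ge K^{-1}\beta^{-1/(2s)}$ for large $\beta$, and $N(f)^2=o(r)$ for every Lipschitz $f$. The hypothesis holds with $s=1+\nu/2$ if $k\in C^{1,\nu}$, and with every $s>1/2$ if $k\in C^\infty$.*

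***Proof***

(a) The $L^2$ bound is a change of variables. The $\mathcal H$ bound follows from $\hat k(\lambda\xi)\ge\hat k(\xi)$. The bound for $N$ then follows from (11).

(b) Apply (a) to $\chi$ and the map $y\mapsto y_0+\lambda(y-b)$, with $\lambda=\min\{y_0,1-y_0\}$.

(c) Choose an integer $m\ge s$ and $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(m-1)}(0)=1$. For small $d>0$, the function $f(y)=\zeta^{(m)}((y-y_0)/d)$ satisfies

$$|\langle\chi,f\rangle|=d,\qquad \|f\|^2\le Kd,\qquad\langle f,Gf\rangle\le Kd^{1+2s}.$$

The Cauchy–Schwarz inequality gives $d^2\le N(\chi)^2\langle f,(1+\beta G)f\rangle$. Taking $d=\beta^{-1/(2s)}$ proves the lower bound on $r$.

For $f\in\mathcal H$, we therefore have $N(f)^2\le\|f\|_{\mathcal H}^2/\beta=o(r)$. For $f\in W^{1,1}(I)$, the identity $f=f(0)\chi_0+\int_If'(b)\chi_b\,db$ and (b) give

$$N(f)\le K\sqrt r\,\|f\|_{W^{1,1}}.$$

The space $\mathcal H$ contains every real function whose Fourier transform is smooth and supported sufficiently near $0$. By approximating derivatives of the Dirac mass, these functions approximate every polynomial in $C^1(I)$. They are thus dense in $W^{1,1}(I)$, which proves $N(f)^2=o(r)$.

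Finally, monotonicity of $\hat k$ gives

$$k(0)-k(d)=\frac1{2\pi}\int(1-\cos d\xi)\hat k(\xi)\,d\xi\ge\frac{\hat k(1/d)}{Kd}.$$

If $k\in C^{1,\nu}$, the left-hand side is at most $Kd^{1+\nu}$ because $k$ is even. If $k\in C^\infty$, all moments of $\hat k$ are finite, and monotonicity gives the asserted decay. □

**Rescaling.** In **Lemma A2** and in the proofs of **Propositions 2(a) and 4**, we use the variable $t=(y-y_0)/r$, which ranges over an interval $I_r$ increasing to $\mathbb R$. All integrals and squared norms are divided by $r$. Functions on $I_r$ are extended by zero, and functions on $\mathbb R$ are restricted to $I_r$ before $R$ or $N$ is applied.

Then $R$ is self-adjoint on $L^2(\mathbb R)$ with $0\le R\le1$. We identify $\chi$ with the indicator of $(0,\infty)$, so that $N(\chi)^2=1/\pi$.

***Lemma A2***

*Every sequence $\beta\to\infty$ has a subsequence with the following property. There is an even function $q:\mathbb R\to[0,1]$, non-decreasing on $(0,\infty)$, such that in the norm of $L^2(\mathbb R)$,*

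$$Rf\to Sf\quad\text{for all }f\in L^2(\mathbb R),\qquad R\chi\to u .$$

*Here, $\widehat{Sf}=q\hat f$ and $\hat u(\xi)=q(\xi)/(i\xi)$.*

***Proof***

***Step 1: Weak limit***

Along a subsequence, $R\to S$ in the weak operator topology and $R\chi\rightharpoonup u$. The forms $\langle f,Rf'\rangle$ then converge to a nonnegative form $B$ on $\mathcal F=L^2(\mathbb R)+\mathbb R\chi$.

Fix $\lambda\in(0,1)$ and $b\in\mathbb R$. For small $r$, the map $t\mapsto\lambda t+b$ sends $I_r$ into itself. **Lemma A1(a)** gives

$$B\big(f(\lambda\,\cdot+b),f(\lambda\,\cdot+b)\big)\le\lambda^{-1}B(f,f),\qquad f\in\mathcal F. \tag{13}$$

The form $B$ is continuous under $L^2$ perturbations. Letting $\lambda\uparrow1$, and using both $b$ and $-b$, shows that $B$ is invariant under translations.

Hence $S$ is a Fourier multiplier with an even symbol $0\le q\le1$. Taking $b=0$ in (13) gives $q(\lambda\xi)\le q(\xi)$ a.e. for each $\lambda$. Thus $q$ has a version that is non-decreasing on $(0,\infty)$.

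For a translation $T$ and $f\in L^2$, we have $B(T\chi,Tf)=B(\chi,f)$. This means that $Tu-u=S(T\chi-\chi)$. Taking Fourier transforms gives $\hat u=q/(i\xi)$.

***Step 2: Strong convergence***

For $0<\sigma<1/4$, let

$$Mf(t)=\text{the average of }f(\lambda t+b)\text{ over }\lambda\in[1-2\sigma,1-\sigma],\ |b|\le\sigma. \tag{14}$$

For small $r$, **Lemma A1(a)** bounds $M$ by $(1-2\sigma)^{-1/2}$ in all three norms. For $f\in\mathcal F$, we also have $\|f-Mf\|\to0$ as $\sigma\to0$.

Fix $f\in\mathcal F$, and write $z=Rf\rightharpoonup z_\infty$. By **Lemma A1(b)**, for every $b$,

$$\left|\int_b^\infty z\,dt\right|=|\langle Rf,\chi_b\rangle|\le N(f)N(\chi_b)\le K.$$

Averaging first in $b$, or first in $\lambda$, gives

$$|Mz(t)|\le\frac{K}{\sigma\max\{1,|t|\}}.$$

Weak convergence implies $Mz\to Mz_\infty$ pointwise. By dominated convergence, $Mz\to Mz_\infty$ in $L^2$.

Consider any further subsequence along which $\|z\|^2\to Z$ and $N(f)^2-\|z\|^2\to P$. Use $M(1-R)f$ as a competitor in (11) for $Mf$. Since $N(f)\le N(Mf)+\|f-Mf\|$, we obtain

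$$\sqrt{Z+P}\le(1-2\sigma)^{-1/2}\sqrt{\|z_\infty\|^2+P}+\|f-Mf\|.$$

Letting $\sigma\to0$ yields $Z\le\|z_\infty\|^2$. Therefore $z\to z_\infty$ strongly. □

### A.2 Proofs

Let $\Psi'=\varphi$, and set

$$D(h,h')=\Psi(h)-\Psi(h')-\varphi(h')(h-h').$$

Since $0<\varphi'\le K$ and $|A'|\ge K^{-1}$, we have

$$K^{-1}|a(h)-a(h')|^2\le D(h,h')\le K|h-h'|^2. \tag{15}$$

For $h'$ in a bounded set, we also have

$$D(h,h')\ge K^{-1}\min\{|h-h'|,|h-h'|^2\}. \tag{16}$$

We write

$$g=h/C,\qquad g^*=h^*/C,\qquad e=g-g^*,\qquad v=\varphi(h)-\varphi(h^*).$$

Equation (4) becomes $g=-\beta Gv$. Since $C(y_0)=1$, we have $g^*=J\chi+f_0$ with $f_0$ Lipschitz.

***Proof of Proposition 1***

The functional

$$\mathcal I(g)=\int_IC^{-1}D(Cg,h^*)\,dy+\frac1{2\beta}\|g\|_{\mathcal H}^2$$

is strictly convex, coercive, and differentiable on $\mathcal H$. Its critical point equation is $g=-\beta Gv$. Every bounded solution to (4) has $g\in\mathcal H$, so (4) has exactly one such solution, and it is continuous.

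Use the competitor $(1-R)g^*$. By (11), (15), and the bounds of **Lemma A1(b)** applied to the steps composing $g^*$,

$$\mathcal I(g)\le KN(g^*)^2\le Kr. \tag{17}$$

The first inequality in (15) completes the proof. □

***Proof of Proposition 2***

***Step 1: Choice of scales for (a)***

Let $s=1+\nu/2$ and choose $\gamma\in(1/(2s),1/2)$. By **Lemma A1(c)**, the function $\beta\mapsto\beta^\gamma r$ is unbounded. Choose a sequence $\beta\to\infty$ at which it is at least as large as at all smaller arguments. Along this sequence,

$$\tau\le\gamma,\qquad r(\kappa\beta)\le\kappa^{-\gamma}r(\beta)\quad\text{for }0<\kappa\le1, \tag{18}$$

where $r$ is regarded as a function of $\beta$. Apply **Lemma A2**. By (12), $\|u\|^2\ge(1-\gamma)/\pi$, so $u\ne0$.

We have

$$(1+\kappa\beta G)^{-1}\chi=\{\kappa+(1-\kappa)R\}^{-1}R\chi.$$

By (18), its rescaled squared norm is at most $\kappa^{-\gamma}/\pi$. Strong convergence gives

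$$\frac1{2\pi}\int\left(\frac{q(\xi)}{\kappa+(1-\kappa)q(\xi)}\right)^2\frac{d\xi}{\xi^2}\le\frac{\kappa^{-\gamma}}\pi.$$

If $\xi_0>0$ and $q(\xi_0)>0$, take $\kappa=q(\xi_0)$. The fraction in parentheses is then at least $1/2$ for $|\xi|\ge\xi_0$. Consequently,

$$q(\xi)\le(4|\xi|)^{1/\gamma},\qquad 1/\gamma>2. \tag{19}$$

***Step 2: Contradiction***

Suppose that $\mathrm{Ov}\to0$ along the sequence. Then $h_1-o(1)\le h\le h_0+o(1)$ uniformly. In particular, $v$ equals $e$ times a function with values in $[K^{-1},K]$. By (16)–(17), both functions are bounded in the rescaled $L^2$ norm.

Let $e_\infty$ and $v_\infty$ be weak limits along a subsequence. The functions $\operatorname{sign}(t)e$ and $\operatorname{sign}(t)(Kv-e)$ are bounded below by $-o(1)$ uniformly. Hence

$$0\le\operatorname{sign}(t)e_\infty\le K\operatorname{sign}(t)v_\infty. \tag{20}$$

The equation $g=-\beta Gv$ is equivalent to $v=R(v-g)$, that is,

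$$v=R(v-e)-JR\chi-Rf_0.$$

By **Lemmas A1(c) and A2**, its limit is

$$v_\infty=S(v_\infty-e_\infty)-Ju. \tag{21}$$

Test (21) with $f_L(t)=(t/L)e^{-t^2/L^2}$ and let $L\to\infty$. By (19),

$$|\langle v_\infty,f_L\rangle|\le K\|Sf_L\|+K|\langle u,f_L\rangle|\le K\left(L^{1/2-1/\gamma}+L^{1-1/\gamma}\right)=o(1/L).$$

On the other hand, (20) gives

$$L\langle v_\infty,f_L\rangle=\int|tv_\infty|e^{-t^2/L^2}dt\ \uparrow\ \int|tv_\infty|\,dt.$$

Thus $v_\infty=0$, and $e_\infty=0$ by (20). Equation (21) now gives $u=0$, a contradiction. This proves (a).

***Step 3: Proof of (b)***

For the exponential kernel, $\mathcal H=H^1(I)$. Integration by parts shows that its inner product is a positive multiple of

$$\int_I(\theta^2f_1'f_2'+f_1f_2)\,dy+\theta\{f_1(0)f_2(0)+f_1(1)f_2(1)\}.$$

The function $1/C$ is constant or equals $G1$. In both cases, $\langle1/C,f\rangle_{\mathcal H}\ge0$ for $f\ge0$.

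Set $f=(g-h_0/C)_+$. We have $h_0\ge0$, and $v\ge0$ wherever $f>0$. Therefore

$$\|f\|_{\mathcal H}^2=\langle g-h_0/C,f\rangle_{\mathcal H}=-\beta\langle v,f\rangle-h_0\langle1/C,f\rangle_{\mathcal H}\le0.$$

Hence $h\le h_0$. The same argument with $h_1\le0$ gives $h\ge h_1$. □

***Proof of Proposition 3***

***Step 1: Unique existence***

Let $PW$ be the space of real $L^2$ functions with spectrum in $[-1,1]$. Suppose that $p$ has spectrum in $[-1,1]$ and is the sum of a finite measure $p_1$ and a function $p_2\in L^2$. Convolving with a Schwartz function whose transform equals $1$ near $[-1,1]$ gives

$$\|p\|_\infty\le\|p\|\le K(\|p_1\|_{\mathrm{TV}}+\|p_2\|). \tag{22}$$

Let $\chi$ denote the indicator of $(0,\infty)$, and set

$$u_0(t)=\chi(t)-\frac12-\frac1\pi\int_0^t\frac{\sin t'}{t'}\,dt'.$$

This function is bounded, and $\hat u_0=\mathbf 1_{|\xi|>1}/(i\xi)$. The first two conditions in (6) say that $H=H^*-Ju_0+p$ with $p\in PW$.

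Define

$$\mathcal E(f)=\int_{\mathbb R}D(H^*+f,H^*)\,dt.$$

The map $p\mapsto\mathcal E(p-Ju_0)$ is strictly convex and differentiable on $PW$. It is coercive by (16) and (22). Its critical point equation is $V\perp PW$, which is the third condition in (6). This proves unique existence.

***Step 2: Oscillation***

The function $V\in L^2$ has the sign of $H-H^*$. It is nonzero because it jumps at $0$. Consider

$$F_+(z)=\int_0^\infty Ve^{-zt}dt\quad(\operatorname{Re}z>0),\qquad F_-(z)=-\int_{-\infty}^0Ve^{-zt}dt\quad(\operatorname{Re}z<0).$$

Their $L^2$ boundary values agree on $i(-1,1)$. By Morera's theorem, they continue one another across this segment. Thus $F_+$ extends holomorphically to a neighborhood of the whole real axis.

Landau's theorem states that the Laplace transform of a function of eventually constant sign is singular at its abscissa of convergence, if that abscissa is finite [15, Chapter II, Theorem 5b]. If $V$ had eventually constant sign as $t\to+\infty$, then $F_+$ would therefore be entire. It would coincide with $F_-$ on the left half-plane, giving $\hat V=0$ everywhere. This is a contradiction. The other half-line is treated in the same way.

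***Step 3: Small jumps***

The competitor $p=0$ gives $\mathcal E(H-H^*)\le KJ^2$. By (16) and (22), $H-H^*$ is $O(|J|)$ in both $L^2$ and $L^\infty$. Hence

$$V=\varphi'(h_0)(p-Ju_0)+O(J^2)\quad\text{in }L^2.$$

Projecting onto $PW$ gives $\|p\|=O(J^2)$, because $V$ and $u_0$ are orthogonal to $PW$. Thus $H=H^*-Ju_0+O(J^2)$ uniformly. Expanding $a$ at $h_0$, and using that the sine integral is minimal at $-\pi$, proves (7). □

***Proof of Proposition 4***

***Step 1: The multiplier is a projection***

By **Lemma A1(c)**, $r=\beta^{-o(1)}$. Hence (12) gives

$$\int_1^B\tau\,\frac{d\beta}\beta=o(\ln B).$$

For each $d>0$, the set $\{\tau>d\}$ thus has logarithmic density zero. Letting $d$ decrease slowly gives a set $E$ of logarithmic density one along which $\tau\to0$.

It suffices to show that every sequence $\beta\to\infty$ with $\tau\to0$ has a subsequence satisfying (8). Apply **Lemma A2**. By (12), $\|u\|^2=1/\pi$, and

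$$\langle R\chi,(1-R)R\chi\rangle\le\tau/\pi\to0.$$

Thus $q^2(1-q)=0$ a.e. Since $q$ is monotone and nonzero, $q=\mathbf 1_{|\xi|>\xi_0}$ for some $\xi_0$. The identity $\|u\|^2=1/(\pi\xi_0)$ gives $\xi_0=1$. Therefore $S$ is the orthogonal projection onto $PW^\perp$, and $u=u_0$.

***Step 2: Upper bound on the energy***

Let $e_H=H-H^*$. Since $Se_H=-Ju$, we have

$$N(J\chi+e_H)^2\to J^2\|u\|^2+2J\langle u,e_H\rangle+\|Se_H\|^2=0.$$

Also $N(f_0)\to0$ by **Lemma A1(c)**. Hence $N(g^*+e_H)\to0$.

Set $\tilde g=(1-R)(g^*+e_H)$. By (11), $\tilde g-g^*\to e_H$ in $L^2$ and $\|\tilde g\|_{\mathcal H}^2/\beta\to0$. The function $C$ is bounded above and below, and tends to $1$ locally uniformly in $t$. Minimality, (15), and dominated convergence give

$$\limsup\mathcal I(g)\le\mathcal E(e_H). \tag{23}$$

***Step 3: The limit is band-limited***

By (16) and (23), $e$ is bounded in $L^1+L^2$. Along a subsequence, it converges against $C_c(\mathbb R)$ to a limit $e_\infty$, which is the sum of a finite measure and an $L^2$ function.

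The operator $M$ in (14) maps $L^1$ boundedly into both $L^1$ and $L^\infty$. Hence $Me\rightharpoonup Me_\infty$ in $L^2$. For $f\in L^2(\mathbb R)$,

$$|\langle Rf,Mg\rangle|\le\|GRf\|_{\mathcal H}\|Mg\|_{\mathcal H}=\langle f,R(1-R)f\rangle^{1/2}\,\beta^{-1/2}\|Mg\|_{\mathcal H}\to0.$$

Here we used $S^2=S$ and (23).

On $I_r$, we have $Mg=JM\chi+Mf_0+Me$, and $N(Mf_0)\to0$. Passing to the limit gives

$$Ju+S\{J(M\chi-\chi)+Me_\infty\}=0.$$

Thus $M(J\chi+e_\infty)$ has spectrum in $[-1,1]$. Letting $\sigma\to0$, so does $J\chi+e_\infty$. By (22), we conclude that

$$e_\infty-e_H\in PW. \tag{24}$$

***Step 4: Strong convergence***

Take $e'\in C_c(\mathbb R\setminus\{0\})$ and set $h'=h^*+Ce'$. The definition of $D$ gives

$$C^{-1}D(h,h')=C^{-1}D(h,h^*)-C^{-1}D(h',h^*)-\{\varphi(h')-\varphi(h^*)\}(e-e').$$

The factor in braces has fixed compact support. It converges uniformly to the continuous function $V'=\varphi(H^*+e')-\varphi(H^*)$. Integrating and using (23), we obtain

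$$\limsup\int_{I_r}C^{-1}D(h,h')\,dt\le\mathcal E(e_H)-\mathcal E(e')-\langle V',e_\infty-e'\rangle.$$

As $e'\to e_H$ in $L^2$, the right-hand side tends to $-\langle V,e_\infty-e_H\rangle$. This is zero by (6) and (24). The first inequality in (15) now proves (8).

Both assertions in (9), and the assertion on sign changes, follow from (8) and **Proposition 3**.

For **Remark 1**, let $h^*=a^{-1}(A^{-1}(c))$ correspond to the smooth cost. It takes values in $[h_1,h_0]$. When $\rho r\to\infty$, the difference $h^*-H^*$ tends to zero in $L^2(I_r)$ and locally uniformly away from $t=0$. In particular, we still have $N(g^*-J\chi)\to0$. These are the only properties of $h^*$ used in **Steps 2–4**. □

***Proof of Proposition 5***

We return to the variable $y$. A constant factor in $k$ only rescales $\beta$, so we may omit it.

***Step 1: Polynomial approximation***

Let $d_m$ be the $L^2(I)$ distance from $\chi$ to the polynomials of degree at most $m$. Write $2y_0-1=\cos\vartheta$. For the Legendre polynomials $P_j$, the squared $j$th orthonormal coefficient of $\chi$ is

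$$\frac{\{P_{j-1}(\cos\vartheta)-P_{j+1}(\cos\vartheta)\}^2}{4(2j+1)}.$$

Laplace's formula [16, Theorem 8.21.2] states that

$$P_j(\cos\vartheta)=\sqrt{\frac2{\pi j\sin\vartheta}}\cos\left\{\left(j+\tfrac12\right)\vartheta-\tfrac\pi4\right\}+O(j^{-3/2}).$$

The squared coefficient is therefore

$$\frac{\sin\vartheta}{\pi j^2}\sin^2\left\{\left(j+\tfrac12\right)\vartheta-\tfrac\pi4\right\}+O(j^{-3}).$$

Summing over $j>m$ gives

$$d_m^2\sim\frac{\sin\vartheta}{2\pi m}=\frac{\sqrt{y_0(1-y_0)}}{\pi m}. \tag{25}$$

***Step 2: The resolution length***

Set $\omega(y)=e^{-y^2/(2\theta^2)}$. The expansion

$$k(y-w)=\omega(y)\omega(w)\sum_{j\ge0}\frac{(yw)^j}{j!\,\theta^{2j}}$$

shows that $\mathcal H$ consists of the functions $\omega\sum b_jy^j$ with finite squared norm $\sum b_j^2j!\,\theta^{2j}$.

Let $n=\ln\beta/\ln\ln\beta$ and $l=\lceil\sqrt n\,\rceil$, and fix $\kappa\in(0,1)$. The functions $\omega$ and $1/\omega$ are entire. Their Taylor polynomials of degree $l$ therefore have uniform error $O(e^{-l})=o(n^{-1/2})$ on $I$.

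For the upper bound, take $m=\lfloor(1-\kappa)n\rfloor$. Let $p$ be the best approximation of $\chi$ of degree $m$, and let $p_l$ be the Taylor polynomial of $1/\omega$. The polynomial $p_lp$ has degree at most $m+l$ and bounded $L^2$ norm, so its coefficients are at most $K^{m}$. Hence

$$\|\omega p_lp\|_{\mathcal H}^2\le K^m(m+l)!=\beta^{1-\kappa+o(1)}.$$

Using $\omega p_lp$ in (11) gives $N(\chi)^2\le d_m^2+o(1/n)$.

For the lower bound, take $m=\lceil(1+\kappa)n\rceil$. The minimizer $(1-R)\chi$ has $L^2$ norm at most $1$ and squared $\mathcal H$ norm at most $\beta$. By the Cauchy–Schwarz inequality, truncating its series at degree $m$ changes it uniformly by at most

$$(\beta K^m/m!)^{1/2}=\beta^{-\kappa/2+o(1)}.$$

Replacing $\omega$ by its Taylor polynomial then gives a polynomial of degree at most $m+l$ within $o(n^{-1/2})$ of the minimizer in $L^2$. Thus $N(\chi)\ge d_{m+l}-o(n^{-1/2})$.

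Using (25) and letting $\kappa\to0$, we obtain

$$r=\pi N(\chi)^2\sim\frac{\sqrt{y_0(1-y_0)}}{n}.$$

Since $\beta$ is proportional to $\eta$, this is the first formula in (10).

***Step 3: No exceptional set***

For $x\ge0$,

$$\frac{x}{(1+x)^2}\le2\left(\frac1{1+x}-\frac1{1+2x}\right).$$

Applying this inequality to the operator $\beta G$ in (12) yields

$$\tau\le2\left\{1-\frac{r(2\beta)}{r(\beta)}\right\}\to0.$$

The proof of **Proposition 4** therefore applies to every sequence $\eta\to\infty$. The second formula in (10) follows from (9). □
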